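\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{I\!I}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Sc}{\mathscr{S}}

\title{\bf Sharp Uniform Convergence Rate of Shifted Inverse Iteration for Principal Eigenvalue of Discrete $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
Consider the discrete weighted $p$-Laplacian, $1<p<\infty$, on a finite path or on the half-line, with mixed boundary conditions and positive principal eigenvalue. We determine the worst-case convergence rate of Chen's shifted inverse iteration, started from his explicit initial function, with lower estimates of the eigenvalue as shifts and with each step solved exactly. After $n$ steps, the relative error in the eigenvalue is at most $\exp(-c\sqrt{n\log n})$, where $c>0$ depends only on $p$. Thus the number of iterations needed for a given accuracy is bounded independently of the size and of the weights. For every $p$ and $n\ge2$, there is a finite example whose error is at least $\exp(-C\sqrt{n\log n})$. The method also gives the optimal order of the global convergence rate of Noda's iteration for irreducible nonnegative matrices, in terms of the projective distance from the initial vector to the Perron vector.

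\medskip
\noindent{\bf Keywords}\quad Principal eigenvalue, weighted $p$-Laplacian, shifted inverse iteration, efficient initial, Noda iteration\\
{\bf MSC}\quad 39A12, 47J10, 60J27, 65F15

\section{Introduction}\label{s1}

The principal eigenvalue of the discrete weighted $p$-Laplacian is the reciprocal of the best constant in a weighted Hardy inequality. Chen, Wang and Zhang \cite{CWZ} gave an approximating procedure for it. Li \cite{Li} proved that this procedure, which is a form of inverse iteration, converges on every finite state space. The convergence can be slow: in \cite[Table 1]{Li}, six digits cost 217 steps.

Chen \cite{C16,C17,C18} accelerated inverse iteration by combining variable shifts with an explicit initial function. In experiments, very few steps are then needed, even for very large matrices. Tang and Yang \cite{TY}, working with a variant for $p=2$, found the number of steps to be independent of the size. To our knowledge, no bound of this kind valid for all weights has been proved, even for $p=2$. We prove one for every $p>1$ and find its exact order.

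We use the notation of \cite{CWZ,Li}. Let $E=\{k\in\mathbb Z:0\le k<N+1\}$, $N\le\infty$, and let $\mu,\nu$ be positive sequences on $E$, with $\nu_{-1}=0$. Fix $1<p<\infty$ and put $p^*=p/(p-1)$, $\hat\nu_j=\nu_j^{1-p^*}$ and $\partial_k(f)=f_{k+1}-f_k$. The operator is
\[
\Omega_pf(k)=\nu_k|\partial_k(f)|^{p-1}\operatorname{sgn}\partial_k(f)-\nu_{k-1}|\partial_{k-1}(f)|^{p-1}\operatorname{sgn}\partial_{k-1}(f),
\]
with the boundary condition $f_{N+1}=0$, read as $\lim_k f_k=0$ if $N=\infty$. This is the ND-case. The principal eigenvalue is
\[
\lambda_p=\inf\{D_p(f):\mu(|f|^p)=1,\ f\text{ has finite support}\},\qquad D_p(f)=\sum_{k\in E}\nu_k|\partial_k(f)|^p .
\]
Write $\mu[m,n]=\sum_{j=m}^n\mu_j$, and similarly for $\hat\nu$. For $f>0$, set
\[
\II_i(f)=\frac1{f_i^{p-1}}\bigg[\sum_{j=i}^N\hat\nu_j\Big(\sum_{k=0}^j\mu_kf_k^{p-1}\Big)^{p^*-1}\bigg]^{p-1},\qquad
\sigma_p=\sup_{n\in E}\mu[0,n]\,\hat\nu[n,N]^{p-1}.
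\]
We shall use two facts from \cite[Theorems 2.1 and 2.3]{CWZ}:
\begin{gather}
\inf_{i\in E}\II_i(f)^{-1}\le\lambda_p\quad\text{for every }f>0,\label{var}\\
\big(p\,(p^*)^{p-1}\sigma_p\big)^{-1}\le\lambda_p\le\sigma_p^{-1}.\label{basic}
\end{gather}
In particular, $\lambda_p>0$ if and only if $\sigma_p<\infty$.

\begin{algorithm}[Shifted inverse iteration]\label{alg}
Let $N\le\infty$ and $\sigma_p<\infty$. Start from
\[
w^{(0)}=\hat\nu[\cdot,N]^{1/p^*},\qquad z_0=\inf_{i\in E}\II_i(w^{(0)})^{-1}.
\]
For $n\ge1$, let $w^{(n)}$ be the minimal positive solution of
\begin{equation}\label{step}
-\Omega_pw(k)-z_{n-1}\mu_kw_k^{p-1}=\mu_k\big(w^{(n-1)}_k\big)^{p-1}\quad(k\in E),\qquad w_{N+1}=0,
\end{equation}
and put
\begin{equation}\label{chen}
z_n=\inf_{i\in E}\II_i(w^{(n)})^{-1}.
\end{equation}
If $z_n=\lambda_p$ for some $n$, we stop and set $z_m=\lambda_p$ for $m>n$.
\end{algorithm}

For $p=2$ and $N<\infty$, this is Algorithm 17b of \cite{C17}, to which general tridiagonal matrices with positive off-diagonal entries are reduced there. Shifted inverse iteration for general $p$ is due to \cite{C18}. We omit the normalization of $w^{(n)}$, since it does not affect $z_n$. When $N<\infty$, the positive solution of \eqref{step} is unique. For $n\ge1$, one may replace \eqref{chen} by the cheaper shift
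\begin{equation}\label{noda}
z_n=z_{n-1}+\inf_{i\in E}\big(w_i^{(n-1)}/w_i^{(n)}\big)^{p-1}.
\end{equation}

The experiments raise two questions:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] does $z_n/\lambda_p$ tend to $1$ uniformly in $N$, $\mu$ and $\nu$?
\item[(ii)] if so, at what rate?
\end{itemize}
Our main result answers both.

\begin{theorem}\label{main}
For each $p>1$ there are constants $c,C>0$, depending only on $p$, such that the following assertions hold for either of the shifts \eqref{chen} and \eqref{noda}.
\begin{itemize}
\item[\rm(1)] For all $N\le\infty$ and all $\mu,\nu$ with $\sigma_p<\infty$, Algorithm \ref{alg} is well defined, $\{z_n\}$ is increasing, and
\[
0\le1-\frac{z_n}{\lambda_p}\le\exp\big(-c\sqrt{n\log n}\,\big),\qquad n\ge2 .
\]
\item[\rm(2)] For each $n\ge2$ there are $N<\infty$ and weights $\mu,\nu$ for which
\[
1-\frac{z_n}{\lambda_p}\ge\exp\big(-C\sqrt{n\log n}\,\big).
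\]
\end{itemize}
\end{theorem}

Equivalently, the number of iterations needed for relative error $\ve$, in the worst case over all sizes and weights, has exact order
\[
\frac{\log^2(1/\ve)}{\log\log(1/\ve)}\qquad(\ve\to0).
\]
In particular, the convergence is uniform but not uniformly geometric. No spectral gap is assumed, and for $N=\infty$ there need not be an eigenfunction in $L^p(\mu)$. For $p=2$, a step costs $O(N)$ arithmetic operations, so a fixed relative accuracy costs $O(N)$ operations in total. For $p\ne2$, the theorem counts exact solutions of \eqref{step}. It concerns the eigenvalue only, and it does not cover Rayleigh quotient shifts.

The main estimate in the proof does not use the tridiagonal structure. Let $A$ be an irreducible nonnegative matrix of order at least two, with Perron root $\rho$ and Perron vector $g$. Starting from $x^{(0)}>0$, Noda's iteration \cite{Noda}, which is also the global Algorithm 2 of \cite{C17}, is
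\[
y_n=\max_i\frac{(Ax^{(n)})_i}{x^{(n)}_i},\qquad (y_nI-A)x^{(n+1)}=x^{(n)}.
\]
It stops if $y_n=\rho$. Let $d_H(x,g)=\log\max_{i,j}\big(x_ig_j/(x_jg_i)\big)$ be Hilbert's projective distance.

\begin{theorem}\label{matrix}
There are absolute constants $c,C,H_1>0$ with the following properties.
\begin{itemize}
\item[\rm(1)] For every such $A$, every $x^{(0)}>0$ and every $H\ge\max\{3,d_H(x^{(0)},g)\}$,
\[
0\le y_n-\rho\le2(y_0-\rho)\exp\Big(-c\,n\,\frac{\log H}{H}\Big),\qquad n\ge0.
\]
\item[\rm(2)] For every $H\ge H_1$ and $n\ge H^2$, there are a tridiagonal $A$ and $x^{(0)}>0$ with $d_H(x^{(0)},g)\le H$ such that
\[
y_n-\rho\ge(y_0-\rho)\exp\Big(-C\,n\,\frac{\log H}{H}\Big)>0.
\]
\end{itemize}
\end{theorem}

The closest earlier results concern one fixed linear operator. Noda \cite{Noda} proved the convergence of his iteration in 1971, and Elsner \cite{Els} showed in 1976 that it is asymptotically quadratic. In 2021, Li and Li \cite{LL} proved global convergence and sharp quadratic asymptotics for a class of compact positive operators. In those results, the constants and the onset of the quadratic phase depend on the operator. Theorems \ref{main} and \ref{matrix} control the iteration from the first step.

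Three familiar ideas enter our proofs. Taking geometric means of supersolutions (Lemma \ref{one}) goes back at least to Kingman \cite{King}. The auxiliary function in Proposition \ref{rate} is suggested by Hamilton's gradient estimate for the heat equation \cite{Ham}. Proposition \ref{super} uses Agmon's weighted energy method \cite{Agm}.

From now on, $c$ and $C$ denote positive constants which depend only on $p$ and may change from line to line.

\section{Examples}\label{s2}

The assertions in the following two examples are proved in Section \ref{s3}. The first example shows that the choice of $w^{(0)}$ in Theorem \ref{main} matters. For the unshifted iteration, the same two initials were compared numerically in \cite[Table 3]{Li}.

\begin{example}[{\cite[Example 2.6]{CWZ}}]\label{geo}
Let $N<\infty$, $\mu_k=20^k$ and $\nu_k=20^{k+1}$. By Theorem \ref{main}, Algorithm \ref{alg} reaches $z_n\ge\lambda_p/2$ within $C$ steps. If $w^{(0)}$ is replaced by the constant function $1$, it needs at least $cN/\log N$ steps, for all large $N$.
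\end{example}

The second example gives the lower bounds. Its path consists of $M$ blocks, each of which delays the iteration at a different level of accuracy.

\begin{example}\label{slow}
Let $M\ge1$ and $K\ge K_0$ be integers, where $K_0=K_0(p)$ is large. Put
\[
Q=\e(p+1),\qquad d=\Big\lfloor\frac{\log K}{p^*\log Q}\Big\rfloor,\qquad \ve_j=K^{-2}(4Q)^{-j},\qquad N+1=M(K+d).
\]
Divide $E$ into consecutive blocks numbered $1,\dots,M$. Each block consists of a \emph{cluster} of $K$ sites followed by a \emph{chain} of $d$ sites. Attach two numbers $\gamma_i,\beta_{i+1}$ to each edge $(i,i+1)$ according to Table 1.

\begin{center}
Table 1. Parameters of the edges\\[1mm]
\begin{tabular}{|l|c|c|}
\hline
position of $(i,i+1)$&$\gamma_i$&$\beta_{i+1}$\\ \hline
inside a cluster&$1/2$&$1/2$\\
from cluster $j$ to chain $j$&$K\ve_j$&$\ve_j$\\
inside chain $j$&$\ve_j$&$\ve_j$\\
from chain $j$ to cluster $j+1$&$\ve_{j+1}/K$&$\ve_{j+1}$\\ \hline
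\end{tabular}
\end{center}
Set $g_0=\Phi_0=1$, and for $0\le i<N$ set $g_{i+1}=\gamma_ig_i$ and $\Phi_{i+1}=\Phi_i/\beta_{i+1}$. With $g_{N+1}=\Phi_{-1}=\gamma_N=\beta_0=0$, define
\[
\mu_i=\frac{\Phi_i-\Phi_{i-1}}{g_i^{p-1}},\qquad \nu_i=\frac{\Phi_i}{(g_i-g_{i+1})^{p-1}},\qquad i\in E.
\]
Then $\lambda_p=1$, and Algorithm \ref{alg}, with either shift, satisfies
\begin{equation}\label{slowbound}
1-z_n>\ve_M\qquad\text{whenever}\quad n<cM\frac{\log K}{\log\log K}.
\end{equation}
\end{example}

\section{Proofs of the results in Sections \ref{s1} and \ref{s2}}\label{s3}

We work with the $(p-1)$th powers $V_n=(w^{(n)})^{p-1}$, and write $V(i)$ for the value of a function $V$ at $i$. Put $\kappa=p^*-1=1/(p-1)$ and
\begin{equation}\label{S}
SV(i)=\bigg[\sum_{j=i}^N\hat\nu_j\Big(\sum_{k=0}^j\mu_kV(k)\Big)^{\kappa}\bigg]^{p-1}.
\end{equation}
Then $\II(f)=S(f^{p-1})/f^{p-1}$. By summing \eqref{step} twice, one sees that a positive function $w$ solves it if and only if $W=w^{p-1}$ solves $W=S(z_{n-1}W+V_{n-1})$.

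Lemmas \ref{res} and \ref{one} and Proposition \ref{rate} hold for any map $S:[0,\infty]^E\to[0,\infty]^E$ with the following two properties.
\begin{itemize}
\item[(S1)] $S$ is order preserving, $S(tV)=tSV$ for $t>0$, $SV>0$ if $V>0$, and $S$ is continuous along increasing sequences.
\item[(S2)] For some $r\in(0,1]$ and all $X,Y$, we have $\big[S\big((X^r+Y^r)^{1/r}\big)\big]^r\le(SX)^r+(SY)^r$.
\end{itemize}
For the map \eqref{S}, property (S1) is clear. Property (S2) holds with $r=\min\{1,\kappa\}$, by Minkowski's inequality with the exponents $1/r$ and $\kappa/r$.

Call $V$ a \emph{$z$-supersolution} if $0<V<\infty$ and $zSV\le V$. Let $\Sc(z,H)$ be the set of functions $V$ for which there is a $z$-supersolution $\bar V$ with $V\le\bar V\le\e^HV$. For $z>0$ and $V\ge0$, let $R_zV$ be the limit of the increasing sequence
\begin{equation}\label{picard}
W^0=0,\qquad W^{l+1}=S(zW^l+V).
\end{equation}
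It is the minimal solution of $W=S(zW+V)$. The map $R_z$ is order preserving and homogeneous, and $R_zV\ge SV$.

If $E$ is finite and $V>0$, there is at most one finite positive solution. Indeed, suppose that $W,W'$ are solutions and $t=\max W'/W>1$. Then $zW'+V\le t'(zW+V)$ for some $t'<t$, so $W'\le t'W$, a contradiction.

\begin{lemma}\label{res}
Let $0<z<\bar z$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\rm(1)] If $V$ is a $\bar z$-supersolution, then so is $R_zV$, and $R_zV\le V/(\bar z-z)$.
\item[\rm(2)] $R_z$ maps $\Sc(\bar z,H)$ into itself.
\item[\rm(3)] If $0\le V<\infty$ and $\bar zSV\ge V$, then $R_zV\ge V/(\bar z-z)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (1), the function $Z=V/(\bar z-z)$ satisfies $S(zZ+V)=\bar zSZ\le Z$. Hence $W=R_zV\le Z$, by induction in \eqref{picard}. This gives $zW+V\ge\bar zW$, and so $W\ge\bar zSW$. Part (2) follows by applying $R_z$ to $V\le\bar V\le\e^HV$. In (3), induction gives $W^l\ge c_lV$, where $c_0=0$ and $c_{l+1}=(zc_l+1)/\bar z$. These numbers tend to $1/(\bar z-z)$.
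\end{proof}

\begin{lemma}\label{one}
Let $0<z<\bar z$ and $H\ge1$. If $V\in\Sc(\bar z,H)$ is a $z$-supersolution, then
\[
R_zV\le\frac{\e H}{z\log(\bar z/z)}\,V .
\]
In particular, $R_zV\le6HV/(\bar z-z)$ if $z\ge\bar z/2$.
\end{lemma}

\begin{proof}
Take a $\bar z$-supersolution $\bar V$ with $V\le\bar V\le\e^HV$. Put $\theta=1/H$ and $Z=V^{1-\theta}\bar V^\theta$, so that $V\le Z\le\e V$. For every $t>0$,
\[
Z^r\le(1-\theta)(t^\theta V)^r+\theta(t^{\theta-1}\bar V)^r .
\]
By (S1) and (S2), the same inequality holds with $SZ,SV,S\bar V$ in place of $Z,V,\bar V$. At a given site, choose $t=S\bar V/SV$. We obtain $SZ\le(SV)^{1-\theta}(S\bar V)^\theta$. Thus $Z$ is a supersolution at the level $z(\bar z/z)^\theta\ge z+\theta z\log(\bar z/z)$. The first bound follows from $R_zV\le R_zZ$ and Lemma \ref{res}(1). For the second, use $\log(\bar z/z)\ge1-z/\bar z$.
\end{proof}

Call a finite or infinite sequence $(V_n,z_n)$ \emph{admissible} if $z_0>0$, each $V_n$ is a $z_n$-supersolution, and
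\begin{equation}\label{adm}
V_n=R_{z_{n-1}}V_{n-1},\qquad z_n\ge z_{n-1}+\inf_E\frac{V_{n-1}}{V_n},\qquad n\ge1 .
\end{equation}
Since
\[
V_n=S(z_{n-1}V_n+V_{n-1})\ge\Big(z_{n-1}+\inf_E\frac{V_{n-1}}{V_n}\Big)SV_n,
\]
both \eqref{chen} and \eqref{noda} produce admissible sequences, provided that $z_0>0$ and the iterates are finite. Lemma \ref{one} shows that each step removes a fraction of order $1/H$ of the error. The next proposition improves this, on average, by a factor $\log H$.

\begin{proposition}\label{rate}
There is $c_r>0$, depending only on $r$, with the following property. Let $(V_n,z_n)$ be admissible, let $V_0\in\Sc(\bar z,H)$ with $H\ge3$, and suppose that $\bar z/2\le z_0\le\bar z$. Then
\[
\bar z-z_n\le2(\bar z-z_0)\exp\Big(-c_r\,n\,\frac{\log H}H\Big).
\]
\end{proposition}

\begin{proof}
Put $\ve=\bar z-z_0$, so that $\ve\le z_0$. We may assume $\ve>0$. Let $k=\lceil\sqrt H\,\rceil$ and $\Delta=z_{k+1}-z_0$. It suffices to prove that, for $H\ge H_0(r)$,
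\begin{equation}\label{block}
\Delta\ge\frac{\ve\log H}{200\sqrt H}.
\end{equation}
Indeed, by Lemma \ref{res}(2), this can be applied to successive groups of $k+1\le2\sqrt H$ steps, as long as the shifts stay below $\bar z$. The assertion follows with $c_r=1/400$. If $3\le H<H_0$, we replace $H$ by $H_0$ and decrease $c_r$.

In proving \eqref{block}, we may assume that $\Delta\le\ve\log H/\sqrt H$. Below, $o(1)$ denotes a quantity which tends to zero as $H\to\infty$, uniformly in everything except $r$. We take $H\ge r^{-2}$ so large that $\Delta\le\ve/2$.

\medskip
(a) \emph{Two identities.} Choose a $\bar z$-supersolution $\bar V_0$ with $V_0\le\bar V_0\le\e^HV_0$. For $1\le n\le k+1$, put $\bar V_n=R_{z_{n-1}}\bar V_{n-1}$ and define the functions
\[
Y_n=\frac{\bar V_n}{V_n},\qquad a_n=\frac{V_{n-1}}{V_n},\qquad B_n=z_{n-1}+a_n,
\]
\[
U_n=z_{n-1}V_n+V_{n-1}=B_nV_n,\qquad \bar U_n=z_{n-1}\bar V_n+\bar V_{n-1}.
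\]
Then $V_n=SU_n$, $\bar V_n=S\bar U_n$ and $1\le Y_n\le\e^H$.

Fix $2\le n\le k+1$ and put $\eta=a_n/B_n$. This function takes values in $(0,1)$, and $\inf_E\eta>0$ by Lemma \ref{one}. Set $\tilde a=U_{n-1}/U_n=\eta B_{n-1}$ and $\tilde Y=\bar U_n/U_n$. Since $z_{n-1}=(1-\eta)B_n$, we have
\begin{equation}\label{ident}
z_{n-1}+\tilde a=(1-\eta)B_n+\eta B_{n-1},\qquad \tilde Y=(1-\eta)Y_n+\eta Y_{n-1}.
\end{equation}
Moreover, Lemma \ref{res}(1) gives
\begin{equation}\label{ratio}
\frac{Y_{n-1}}{Y_n}=\frac{\bar V_{n-1}}{a_n\bar V_n}\ge\frac{\bar z-z_{n-1}}{a_n}\ge\frac{\ve}{2a_n}.
\end{equation}

\medskip
(b) \emph{A minimum principle.} Define $\Gamma$ on $[0,\infty)$ by $\Gamma(0)=0$ and $\Gamma'(t)=\max\{1,(rt)^{r-1}\}$, and let $\omega(t)=\Gamma(t)-t$. (If $r=1$, then $\omega=0$.) We have
\begin{equation}\label{omega}
0\le\omega\le r^{-2},\qquad 0\le t\omega'(t)\le r^{-1}.
\end{equation}
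The function $u\mapsto\exp(-r\Gamma(u^{1/r}))$ is decreasing and convex. To see this, note that its derivative is $-\Gamma'(t)t^{1-r}\e^{-r\Gamma(t)}$, where $t=u^{1/r}$. The factor $\Gamma'(t)t^{1-r}$ is constant for $t\le1/r$, while $t^{1-r}\e^{-rt}$ decreases for $t\ge1/r$.

For $s>0$ and $1\le m\le k+1$, put
\[
J_m^s=B_m+s\,\omega(a_m/s)+s\log Y_m,\qquad q_m(s)=\inf_EJ_m^s .
\]
By \eqref{adm} and \eqref{omega},
\begin{equation}\label{qrange}
z_{m-1}\le q_m(s)\le z_m+2sH .
\end{equation}
For our fixed $n$, put also $\tilde J=z_{n-1}+\tilde a+s\,\omega(\tilde a/s)+s\log\tilde Y$. We claim that
\begin{equation}\label{minp}
\inf_E\tilde J\le q_n(s).
\end{equation}
Let $q=\inf_E\tilde J$. The inequality $\tilde J\ge q$ says that $\tilde Y^r\ge\psi(\tilde a^r)$, where
\[
\psi(u)=\exp\big(r(q-z_{n-1})/s-r\Gamma(u^{1/r}/s)\big)
\]
is positive, decreasing and convex. Any tangent line to $\psi$ has the form $b_0-b_1u$ with $b_0,b_1>0$, and it gives $b_0U_n^r\le\bar U_n^r+b_1U_{n-1}^r$ on $E$. Applying (S1) and (S2), we get $b_0V_n^r\le\bar V_n^r+b_1V_{n-1}^r$. Taking the supremum over the tangent lines yields $Y_n^r\ge\psi(a_n^r)$, that is, $J_n^s\ge q$. This proves \eqref{minp}.

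\medskip
(c) \emph{The increment of $q_n(s)$.} Let $0<s\le\ve H^{-3/2}$. Put $\hat q_n=q_n-z_{n-1}\ge0$ and
\[
\alpha=\alpha_n(s)=4\hat q_n(s)-2\hat q_n(2s)+6sr^{-2}.
\]
Since $J_n^{2s}\le2J_n^s-z_{n-1}+2sr^{-2}$, we have $\alpha>0$. By \eqref{qrange}, $\Delta+\alpha=o(1)\ve$. We prove that
\begin{equation}\label{incr}
q_n(s)-q_{n-1}(s)\ge\frac{\ve s}{4\alpha_n(s)} .
\end{equation}

First consider a site where $a_n>\alpha$. From $B_n+2s\log Y_n\ge q_n(2s)-2sr^{-2}$, we get
\[
B_n+s\log Y_n\ge\frac{z_{n-1}+a_n+q_n(2s)}2-sr^{-2}\ge q_n(s)+\frac{a_n}2-\frac\alpha4\ge q_n(s)+\frac{a_n}4 .
\]
Now use \eqref{ident}, the concavity of the logarithm, and the relations $Y_{n-1}\ge1$, $B_{n-1}\ge z_0$ and $(1-\eta)a_n=\eta z_{n-1}$. They give
\begin{equation}\label{case1}
\tilde J\ge(1-\eta)(B_n+s\log Y_n)+\eta B_{n-1}\ge(1-\eta)q_n(s)+\eta\,\frac{5z_0}4 .
\end{equation}

Next consider a site where $a_n\le\alpha$. Put $t=Y_{n-1}/Y_n$ and $t_0=\ve/(2a_n)$. Then $t\ge t_0$ by \eqref{ratio}, and $1/t_0=o(1)$. Since $z_0\le B_n\le z_0+\Delta+\alpha\le2z_0$, we also have $\ve/(4z_0)\le\eta t_0\le1/2$. By \eqref{ident},
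\[
\tilde J-(1-\eta)J_n^s-\eta J_{n-1}^s=s(I_1+I_2),
\]
where
\[
I_1=\log(1-\eta+\eta t)-\eta\log t,\qquad I_2=\omega(\tilde a/s)-(1-\eta)\omega(a_n/s)-\eta\,\omega(a_{n-1}/s).
\]
The expression $I_1$ is increasing in $t\ge1$, and $\log(1+x)\ge3x/4$ on $[0,1/2]$. Hence
\[
I_1\ge\eta\Big(\frac34(t_0-1)-\log t_0\Big)=\Big(\frac34-o(1)\Big)\eta t_0 .
\]
Since $a_n/\tilde a=B_n/B_{n-1}\le1+(\Delta+\alpha)/z_0$, it follows from \eqref{omega} that
\[
I_2\ge\omega(\tilde a/s)-\omega(a_n/s)-\frac{\eta}{r^2}\ge-\frac{\Delta+\alpha}{rz_0}-\frac\eta{r^2}=-o(1)\,\eta t_0 .
\]
For large $H$, therefore, $I_1+I_2\ge\eta t_0/2\ge\eta\ve/(4\alpha)$, and so
\begin{equation}\label{case2}
\tilde J\ge(1-\eta)q_n(s)+\eta\Big(q_{n-1}(s)+\frac{\ve s}{4\alpha}\Big).
\end{equation}

By \eqref{qrange}, $q_n(s)<5z_0/4$ for large $H$. If \eqref{incr} failed, then \eqref{case1}, \eqref{case2} and $\inf_E\eta>0$ would give $\inf_E\tilde J>q_n(s)$. This contradicts \eqref{minp}.

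\medskip
(d) \emph{Summation over scales.} Let $L=\lfloor\frac14\log_2H\rfloor$ and $s_i=2^i\ve H^{-7/4}$ for $0\le i\le L$, so that $s_i\le\ve H^{-3/2}$. We have
\[
\frac{\alpha_n(s_i)}{s_i}=4\Big(\frac{\hat q_n(s_i)}{s_i}-\frac{\hat q_n(s_{i+1})}{s_{i+1}}\Big)+6r^{-2}.
\]
The sum over $i$ telescopes. Using \eqref{qrange} and $\Delta/s_0\le H^{5/4}\log H$, we find, for large $H$,
\[
\sum_{n=2}^{k+1}\sum_{i=0}^{L-1}\frac{\alpha_n(s_i)}{s_i}\le\frac{4\Delta}{s_0}+k(8H+6Lr^{-2})\le9kH .
\]
By \eqref{qrange}, \eqref{incr} and the Cauchy--Schwarz inequality,
\[
L\Big(\Delta+\frac{2\ve}{\sqrt H}\Big)\ge\sum_{i=0}^{L-1}\big(q_{k+1}(s_i)-q_1(s_i)\big)
\ge\frac\ve4\sum_{n=2}^{k+1}\sum_{i=0}^{L-1}\frac{s_i}{\alpha_n(s_i)}\ge\frac\ve4\cdot\frac{(kL)^2}{9kH}.
\]
Thus $\Delta\ge(L/36-2)\ve/\sqrt H$, which implies \eqref{block} for large $H$.
\end{proof}

We now return to the map \eqref{S}. The projective distance from $w^{(0)}$ to the eigenfunction is not bounded uniformly in the weights. However, Proposition \ref{rate} needs only a nearby supersolution at a level slightly below $\lambda_p$. The next result provides one.

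\begin{proposition}\label{super}
Let $N\le\infty$, $\sigma_p<\infty$ and $V_0=\hat\nu[\cdot,N]^{(p-1)/p^*}$. For $0<\ve\le1/2$ and $z=(1-\ve)\lambda_p$, we have
\begin{equation}\label{agmon}
R_zV_0\le C\lambda_p^{-1}\ve^{-2}V_0 .
\end{equation}
Consequently, $V_0\in\Sc\big((1-\ve)\lambda_p,\,C\log(1/\ve)\big)$, and $z_0\ge c\lambda_p$ in Algorithm \ref{alg}.
\end{proposition}

\begin{proof}
Put $x_k=\hat\nu[k,N]\in(0,\infty)$, and let $\|\cdot\|$ be the norm of $L^p(0,\infty)$. For every locally absolutely continuous $\phi$ on $[0,\infty)$ with $\phi(0)=0$,
\begin{equation}\label{hardy}
\lambda_p\sum_{k\in E}\mu_k|\phi(x_k)|^p\le\|\phi'\|^p .
\end{equation}
Indeed, H\"older's inequality gives $\nu_k|\phi(x_k)-\phi(x_{k+1})|^p\le\int_{x_{k+1}}^{x_k}|\phi'|^p$. This proves \eqref{hardy} for $N<\infty$, with $x_{N+1}=0$. For $N=\infty$, apply the definition of $\lambda_p$ to $k\mapsto(\phi(x_k)-\phi(x_l))1_{\{k\le l\}}$ and let $l\to\infty$, using Fatou's lemma.

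Fix $m\in E$, and carry out \eqref{picard} with $V=V_0$ and with $\mu$ replaced by $\mu1_{[0,m]}$. By monotone convergence, it suffices to prove the bound \eqref{agmon} for each of the resulting finite functions $W^{l+1}$, uniformly in $l$ and $m$. Put $U=zW^l+V_0$ and
\begin{equation}\label{cont}
w(x)=\int_0^x\Big(\sum_{k\le m:\ x_k\ge y}\mu_kU(k)\Big)^\kappa dy,\qquad f(x)=x^{1/p^*}.
\end{equation}
The function $w$ is nondecreasing, Lipschitz and eventually constant, and $W^{l+1}(k)=w(x_k)^{p-1}$. Since $W^l\le W^{l+1}$, we have $U(k)\le zw(x_k)^{p-1}+f(x_k)^{p-1}$. For $\phi$ as above,
\begin{equation}\label{weak}
\int_0^\infty(w')^{p-1}\phi'=\sum_{k\le m}\mu_kU(k)\phi(x_k).
\end{equation}

Fix $i\in E$ and set
\[
\tau=\frac{\ve}{4p+2},\qquad\chi(x)=\min\Big\{\frac x{x_i},\frac{x_i}x\Big\}^{\tau/p^*},\qquad u=w\chi,\qquad G=\|u'\|\in(0,\infty).
\]
We have $|\chi'|=\tau\chi/(p^*x)$. The classical Hardy inequality $\|u/x\|\le p^*\|u'\|$ therefore gives $\|w\chi'\|\le\tau G$, and hence $\|w'\chi\|\ge(1-\tau)G$.

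Take $\phi=w\chi^p$ in \eqref{weak}. By H\"older's inequality, the left-hand side is at least
\[
\|w'\chi\|^{p-1}\big(\|w'\chi\|-p\|w\chi'\|\big)\ge(1-\tau)^{p-1}\big(1-(p+1)\tau\big)G^p\ge\Big(1-\frac\ve2\Big)G^p .
\]
By H\"older's inequality and \eqref{hardy}, the right-hand side is at most
\[
\sum_{k}\mu_k\big(zu^p+(f\chi)^{p-1}u\big)(x_k)\le(1-\ve)G^p+\lambda_p^{-1}\|(f\chi)'\|^{p-1}G .
\]
Also $|(f\chi)'|\le2x^{-1/p}\chi$, so that $\|(f\chi)'\|^p\le C/\ve$. Combining these estimates, we get $G^{p-1}\le C\lambda_p^{-1}\ve^{-2}$. Finally, $w(x_i)=u(x_i)\le x_i^{1/p^*}G$. This proves \eqref{agmon}.

The function $\bar V=V_0+zR_zV_0$ satisfies $S\bar V=R_zV_0$. It is therefore a $z$-supersolution, and $V_0\le\bar V\le C\ve^{-2}V_0$. Taking $\ve=1/2$, we also get $SV_0\le R_zV_0\le C\lambda_p^{-1}V_0$, that is, $z_0\ge c\lambda_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
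Suppose that the sequence has been constructed up to index $n$ and that $z_n<\lambda_p$. Apply Proposition \ref{super} and Lemma \ref{res}(2) at a level $\bar z\in(z_n,\lambda_p)$ close to $\lambda_p$. They show that $V_{n+1}$ is finite. So the algorithm is well defined and gives an admissible sequence, and $z_n\le\lambda_p$ by \eqref{var}.

Put $\xi_n=1-z_n/\lambda_p$. Use Proposition \ref{super} with $\ve=1/4$, together with Lemma \ref{one} and \eqref{adm}. As long as $z_n<\lambda_p/2$, they give $z_{n+1}\ge(1+c)z_n$. Since $z_0\ge c\lambda_p$, it follows that
\begin{equation}\label{start}
\xi_n\le1/2\qquad\text{for }n\ge C .
\end{equation}

Now suppose that $2^{-j-1}<\xi_m\le2^{-j}$ for some $j\ge1$, and put $\bar z=(1-2^{-j-2})\lambda_p$. Then $\bar z/2\le z_m<\bar z$, and $V_m\in\Sc(\bar z,Cj)$ by Proposition \ref{super} and Lemma \ref{res}(2). Apply Proposition \ref{rate} from the index $m$. For some $l\le Cj/\log(j+1)$, we get $\bar z-z_{m+l}\le2^{-j-2}\lambda_p$, that is, $\xi_{m+l}\le2^{-j-1}$. Summing over $j$, we obtain
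\[
\xi_n\le2^{-J}\qquad\text{whenever }n\ge CJ^2/\log(J+1),\quad J\ge1 .
\]
For large $n$, we may take $J=\lfloor c\sqrt{n\log n}\rfloor$, and the assertion follows. The remaining values of $n$ are covered by $\xi_n\le\xi_0\le1-c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{matrix}(1)]
The matrix $S=(2y_0I-A)^{-1}$ has positive entries, so it satisfies (S1) and (S2) with $r=1$. Put $V_n=x^{(n)}$, $z_n=2y_0-y_n$ and $\bar z=2y_0-\rho$. The Collatz--Wielandt inequality $y_n\ge\rho$ gives $z_n\le\bar z$, and $z_0=y_0\ge\bar z/2$. We have $S^{-1}V_n\ge z_nV_n$ and $S^{-1}V_n=z_{n-1}V_n+V_{n-1}$. Hence the sequence is admissible, with equality in \eqref{adm}. The Perron vector is a $\bar z$-supersolution, so $V_0\in\Sc(\bar z,H)$. Proposition \ref{rate} now applies.
\end{proof}

We turn to the lower bounds. In both examples, a supersolution at a high level must have a certain profile, and Lemma \ref{one} limits how fast the iteration can create it.

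\begin{proof}[Proof of the assertion in Example \ref{geo}]
Here $\sigma_p\le C$, so $\lambda_p\ge c$ by \eqref{basic}. Also $\lambda_p\le\nu_0/\mu_0=20$. Let $V_0=1$. Then $SV_0\le(N+1)^{p-1}$, so $z_0\ge(N+1)^{1-p}$. The values of $\hat\nu[\cdot,N]$ differ by a factor of at most $\e^{CN}$. Hence Proposition \ref{super} shows that $1\in\Sc(3\lambda_p/4,CN)$.

As long as $z_l<\lambda_p/2$, Lemma \ref{one} gives
\[
V_l/20\le SV_l\le V_{l+1}\le CN^pV_l .
\]
If $n$ is the first index with $z_n\ge\lambda_p/2$, it follows that $V_n(0)/V_n(N)\le(CN^p)^n$.

On the other hand, the function $h=(SV_n)^\kappa$ satisfies
\[
h(i)-h(i+1)\ge(V_n(i)/20)^\kappa\ge(\lambda_p/40)^\kappa h(i),\qquad 0\le i<N.
\]
Thus $h(N)\le\e^{-cN}h(0)$. Since $V_n(0)\ge\lambda_ph(0)^{p-1}/2$ and $V_n(N)\le20h(N)^{p-1}$, we get $V_n(0)/V_n(N)\ge c\,\e^{cN}$. Hence $n\ge cN/\log N$ for large $N$.
\end{proof}

Now consider Example \ref{slow}, and put $TX=S(g^{p-1}X)/g^{p-1}$. Since $\hat\nu_i=(g_i-g_{i+1})\Phi_i^{-\kappa}$, the function $TX$ is obtained from two averaging recursions:
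\begin{equation}\label{T}
F(i)=(1-\beta_i)X(i)+\beta_iF(i-1),\qquad
TX(i)^\kappa=(1-\gamma_i)F(i)^\kappa+\gamma_iTX(i+1)^\kappa .
\end{equation}
In particular, $T1=1$. Together with \eqref{var} and the identity $D_p(g)=\mu(g^p)$, this shows that $\lambda_p=1$.

Put $X_n=V_n/g^{p-1}$. The map $T$ satisfies (S1) and (S2), and $(X_n,z_n)$ is admissible for it. Since $\gamma_i\le1/2$ and $\Phi$ is increasing,
\[
\tfrac12g_i\Phi_i^{-\kappa}\le\hat\nu[i,N]\le g_i\Phi_i^{-\kappa}.
\]
It follows that
\begin{equation}\label{X0}
2^{-p}(g_i\Phi_i)^{-1/p^*}\le X_0(i)\le(g_i\Phi_i)^{-1/p^*}.
\end{equation}
By Table 1, $g_i\Phi_i$ equals $1$ on the clusters and $K$ on the chains. So, for $K\ge2^p$,
\begin{equation}\label{dist}
X_0\le1\le K^2X_0 .
\end{equation}

\begin{lemma}\label{barrier}
Fix a block $j$ in Example \ref{slow} and write $\ve=\ve_j$. Let $b$ be the last site of its cluster, so that its chain is $\{b+1,\dots,b+d\}$.
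\begin{itemize}\setlength{\itemsep}{0pt}
\item[\rm(1)] There is $X^+\ge X_0$ with $(1-2Q\ve)TX^+\le X^+$ and $X^+(b+d)=Q^{-d}$.
\item[\rm(2)] There is $X^-$ with $0\le X^-\le2^pX_0$, $(1+10p\ve)TX^-\ge X^-$ and $X^-(b)\ge\e^{-2p}$.
\item[\rm(3)] If $0<X<\infty$ and $(1-\ve)TX\le X$, then $X(b+d)\ge\frac14(p+1)^{-d}X(b)$.
\end{itemize}
\end{lemma}

\begin{proof}
In each part, $F$ denotes the function in \eqref{T} associated with the function under consideration. Recall that $\ve\le K^{-2}$ and that $K$ is large.

(1) Let $X^+(b+l)=Q^{-l}$ for $1\le l\le d$, and $X^+=1$ elsewhere. Since $Q^d\le K^{1/p^*}$, \eqref{X0} gives $X^+\ge X_0$. Off the chain, $TX^+\le T1=X^+$. On the chain, $F(i)\le X^+(i)+\ve F(i-1)$, and $F(b)\le1$. By induction, $F\le X^+/(1-Q\ve)$ on the chain.

Next, $\gamma_{b+d}\le\ve/K\le\ve X^+(b+d)^\kappa$ and $TX^+\le1$. Backward induction in \eqref{T} now gives
\[
(TX^+)^\kappa\le(1-\ve)^{-1}(1-Q\ve)^{-\kappa}(X^+)^\kappa
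\]
on the chain. It remains to note that $(1-\ve)^{p-1}(1-Q\ve)\ge1-2Q\ve$.

(2) For this part, number the sites of the cluster $l=1,\dots,K$. Put
\[
u_l=p\ve(l^2+l),\qquad v_l=p\ve(l^2-l+2).
\]
Let $X^-(l)=\e^{-u_l}$ on the cluster, and $X^-=0$ elsewhere. Then $X^-\le2^pX_0$ by \eqref{X0}, and $u_K\le2p$.

We have $F(1)\ge(1-\ve)X^-(1)$, and $F(l)\ge\sqrt{X^-(l)F(l-1)}$ for $l\ge2$. Since $v_1=u_1$ and $2v_l=u_l+v_{l-1}$, it follows that $F(l)\ge(1-\ve)\e^{-v_l}$. Next,
\[
TX^-(K)\ge(1-K\ve)^{p-1}F(K)\ge\e^{-2pK\ve}F(K),
\]
and $TX^-(l)\ge\sqrt{F(l)\,TX^-(l+1)}$ for $l<K$. Since $v_K+2pK\ve\le u_K+4p\ve$ and $v_l+u_{l+1}=2u_l+4p\ve$, backward induction gives
\[
TX^-(l)\ge(1-\ve)\e^{-u_l-4p\ve}\ge(1-5p\ve)X^-(l).
\]
Finally, $(1+10p\ve)(1-5p\ve)\ge1$ when $10p\ve\le1$. Off the cluster, the required inequality is trivial.

(3) On the chain, $\gamma_i\le\ve$, so $X\ge(1-\ve)TX\ge(1-\ve)^pF$. Therefore
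\[
F(i)\ge(1-\ve)^{p+1}F(i)+\ve F(i-1),
\]
which implies $F(i)\ge F(i-1)/(p+1)$. To conclude, use $F(b)\ge X(b)/2$ and $(1-\ve)^p\ge1/2$.
\end{proof}

\begin{proof}[Proof of \eqref{slowbound}]
Put $H=2\log K$ and $\xi_n=1-z_n$. By \eqref{dist} and Lemma \ref{res}(2), all the $X_n$ belong to the class $\Sc(1,H)$ for the map $T$. For $0\le j\le M$, let $n_j$ be the first index with $\xi_n\le\ve_j$. It is finite by Theorem \ref{main}(1). We shall show that
\begin{equation}\label{delay}
n_j-n_{j-1}\ge cH/\log H,\qquad1\le j\le M.
\end{equation}
Summation over $j$ then gives \eqref{slowbound}.

Fix $j$, and use the notation of Lemma \ref{barrier}. For $n<n_{j-1}$ we have $\xi_n>4Q\ve$. Apply Lemma \ref{res}(1) to $X^+$ for these steps, and Lemma \ref{one} for the steps $n_{j-1}\le n<n_j$. This gives
\[
X_{n_j}(b+d)\le Q^{-d}\prod_{n<n_{j-1}}\frac1{\xi_n-2Q\ve}\prod_{n_{j-1}\le n<n_j}\frac{6H}{\xi_n}.
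\]
Applying Lemma \ref{res}(3) to $X^-$, we get
\[
X_{n_j}(b)\ge2^{-p}\e^{-2p}\prod_{n<n_j}\frac1{\xi_n+10p\ve}.
\]
Lemma \ref{barrier}(3) applies to $X_{n_j}$. Since $Q=\e(p+1)$, and $\xi_n>\ve$ for $n<n_j$, these three estimates yield
\begin{equation}\label{count}
d\le C+C\sum_{n<n_{j-1}}\frac\ve{\xi_n}+(n_j-n_{j-1})\log(CH).
\end{equation}

By \eqref{start}, at most $C$ terms of the sum have $\xi_n>1/2$, and each of them is at most $1$. For the other terms, Proposition \ref{rate}, started at the index $n$, gives
\[
\ve\le\xi_{n_{j-1}-1}\le2\xi_n\exp\Big(-c\,(n_{j-1}-1-n)\frac{\log H}H\Big).
\]
Hence the sum in \eqref{count} is at most $CH/\log H$. Since $d\ge cH$, inequality \eqref{delay} follows once $K_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
In Example \ref{slow}, take $M=\lceil C_1\sqrt{n\log n}\,\rceil$ and $K=2^M$. Then \eqref{slowbound} holds for all indices below $cM^2/\log M$. If $C_1=C_1(p)$ is large enough, then $K\ge K_0$ and $cM^2/\log M>n$ for every $n\ge2$. Thus
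\[
1-z_n>\ve_M=(16Q)^{-M}\ge\exp\big(-C\sqrt{n\log n}\,\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{matrix}(2)]
Use Example \ref{slow} with $p=2$, the shift \eqref{noda}, $K=\lfloor\e^{H/2}\rfloor$ and $M=\lceil C_1n\log H/H\rceil$. For large absolute constants $H_1$ and $C_1$, \eqref{slowbound} gives $1-z_{n+1}>\ve_M$.

For large $m$, the matrix $A=mI+\operatorname{diag}(\mu)^{-1}\Omega_2$ is nonnegative, irreducible and tridiagonal. Its Perron root is $m-1$ and its Perron vector is $g$. Noda's iteration from $x^{(0)}=V_1$ gives $x^{(l)}=V_{l+1}$ and $y_l=m-z_{l+1}$. By \eqref{dist} and $R_{z_0}g=g/(1-z_0)$, we have $d_H(V_1,g)\le2\log K\le H$. Finally, $0<y_0-\rho\le1$, and since $n\ge H^2$,
\[
y_n-\rho>\ve_M\ge\e^{-H}(4Q)^{-M}\ge\exp(-Cn\log H/H).\qedhere
\]
\end{proof}

\section{The dual boundary condition (DN-case)}\label{s4}

Now let $E=\{k\in\mathbb Z:1\le k<N+1\}$, $N\le\infty$, with a Dirichlet condition at $0$ and a Neumann condition at the right end. Here $\lambda_p$ is the largest constant such that
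\[
\lambda_p\,\mu(|f|^p)\le\sum_{k\in E}\nu_k|f_k-f_{k-1}|^p\qquad\text{for all $f$ with }f_0=0 .
\]
We have $\II(f)=S(f^{p-1})/f^{p-1}$, where now
\[
SV(i)=\bigg[\sum_{j=1}^i\hat\nu_j\Big(\sum_{k=j}^N\mu_kV(k)\Big)^{p^*-1}\bigg]^{p-1}.
\]
The shifted inverse iteration starts from $w^{(0)}=\hat\nu[1,\cdot]^{1/p^*}$ and $z_0=\inf_i\II_i(w^{(0)})^{-1}$. At the $n$th step, $(w^{(n)})^{p-1}$ is the minimal positive solution of
\[
W=S\big(z_{n-1}W+(w^{(n-1)})^{p-1}\big),
\]
which is the summed form of the shifted equation with DN-boundary conditions. The shift $z_n$ is given by \eqref{chen} or \eqref{noda}, with the same stopping convention as before.

\begin{theorem}\label{dual}
Both assertions of Theorem \ref{main} hold in the DN-case, with the assumption $\lambda_p>0$ in place of $\sigma_p<\infty$.
\end{theorem}

\begin{proof}
For $N<\infty$, the reflection $k\mapsto N-k$ turns the DN-problem and its iteration into the ND-problem and its iteration on $\{0,\dots,N-1\}$. This proves part (2).

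For part (1), the map $S$ again satisfies (S1) and (S2). To check \eqref{var}, let $V$ be a $z$-supersolution and put $\Phi_j=\sum_{k\ge j}\mu_kV(k)$. If $f_0=0$, H\"older's inequality gives
\[
|f_i|^p\le SV(i)\sum_{j\le i}\frac{\nu_j|f_j-f_{j-1}|^p}{\Phi_j}.
\]
Multiply by $z\mu_i$, use $zSV\le V$, and sum over $i$. We get $z\mu(|f|^p)\le\sum_j\nu_j|f_j-f_{j-1}|^p$, so $z\le\lambda_p$.

In the proof of Proposition \ref{super}, take $x_k=\hat\nu[1,k]$ and $x_0=0$. Then \eqref{hardy} follows directly from H\"older's inequality and the definition of $\lambda_p$. For $x_{j-1}<y\le x_j$, the condition $x_k\ge y$ means $k\ge j$. So the function $w$ in \eqref{cont} still satisfies $W^{l+1}(k)=w(x_k)^{p-1}$ and \eqref{weak}. The rest of that proof, and the proof of Theorem \ref{main}(1), apply without change.
\end{proof}

\end{document}
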